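# Empirical Bayes Inference from a Markov Chain That Mixes Only Locally

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $m(h)$ be the marginal likelihood of the hyperparameter $h$ in a Bayesian model. Doss and Linero (2024) estimate $\arg\max_h m(h)$ by Rao-Blackwellization along one Markov chain on $(h,\theta)$, and prove that the estimate is asymptotically normal if this chain is geometrically ergodic. We show that no rate of convergence of the joint chain is needed. It is enough that the samplers for $\theta$ with $h$ held fixed mix well on a suitable set of values of $h$. For exponential families of priors, the only mixing requirement on these samplers is geometric ergodicity for almost every $h$ near the maximizer, with no uniformity or reversibility, and all moment and envelope conditions can be dropped. We also give a bound on the asymptotic variance that is free of the spectral gap of the joint chain, and an explicit confidence set for the argmax that is valid at every chain length. For the Gibbs sampler, this set is valid for every likelihood and every starting point. In a normal means example, the estimate of the marginal likelihood is $n^{1/2}$-consistent at no point, and yet its argmax is asymptotically normal at rate $n^{1/2}$.

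*Key words and phrases:* Dirichlet form, hyperparameter selection, Markov chain central limit theorem, Metropolis-within-Gibbs, Rao-Blackwellization, self-normalized inequality.

## 1 Introduction

Suppose that data $Y=y$ give rise to a likelihood $\ell(\theta)$, and that the prior density of $\theta$ is to be picked from a family $\{\nu_h,\ h\in\mathcal H\}$, where $\mathcal H\subset\mathbb R^k$. The empirical Bayes choice is the maximizer $h_*$ of $m(h)=\int\ell(\theta)\nu_h(\theta)\,d\theta$, and it usually has to be found by simulation. Limit theory for importance sampling estimates of $h_*$ is given by Geyer (1994) and Doss and Park (2018).

Doss and Linero (2024) proposed the fully-Bayes empirical Bayes (FBEB) method. One puts a prior on $h$, runs a Markov chain on $(h,\theta)$, estimates the posterior density of $h$ by Rao-Blackwellization, divides by the prior, and maximizes. Their main result, Theorem 2, states that the resulting estimate $\hat h_n$ is asymptotically normal at rate $n^{1/2}$. (We follow the numbering of their manuscript version.) Its hypotheses include compactness of $\mathcal H$ (their condition C1), geometric ergodicity of the chain (C7), a moment condition (C8), and envelope conditions on regeneration tours (C9 and C10).

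The most troublesome of these is C7. The chain is normally built from a sampler $\Phi_h$ for the model in which $h$ is fixed. Even when every $\Phi_h$ is geometrically ergodic, the joint chain need not be, and Section 3.1 shows that this happens in the normal means problem. When the joint chain is geometrically ergodic, strong dependence between $h$ and $\theta$ can still make its spectral gap very small.

We show that the accuracy of $\hat h_n$ is governed by local properties of the chain. There are three main results.

1. Asymptotic normality holds with C7 replaced by a condition on the $\Phi_h$ for $h$ in one set of positive prior probability (Theorem 1). The prior on $h$ need not have compact support.
2. For exponential families of priors, C8–C10 can also be removed, and the asymptotic variance has an explicit local bound (Theorem 2).
3. For the same families, there is a confidence set for $h_*$ with guaranteed coverage for every $n$ (Theorem 3). For the Gibbs sampler it needs no burn-in, and its constants are computed from the priors alone.

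The reason is as follows. To estimate the posterior density of $h$ at a point, the chain must learn how much mass lies everywhere else, and this requires global mixing. That mass enters only through a multiplicative constant, which does not move the argmax. The error of the argmax is driven by a function of $\theta$ that has mean zero and is appreciable only where $h$ is likely to be near $h_*$. A long excursion elsewhere adds almost nothing to its sum.

Section 2 states the results, extends them to sensitivity analysis, and compares them with earlier work. Section 3 gives two illustrations. The theorems are proved in the Supplement at the end of the paper.

## 2 Estimation of the Argmax Without a Convergence Rate

This section has four parts. They deal with asymptotic normality, finite-sample confidence sets, families of posterior expectations, and the relation to the literature.

### 2.1 Asymptotic Normality Under Local Mixing

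Let $\Theta$ be a standard Borel space and let $\pi$ be a positive probability density on the Borel set $\mathcal H$. Put $\bar\nu(\theta)=\int\nu_u(\theta)\pi(u)\,du$. We assume that $0<\bar\nu<\infty$ and $0<\int m\pi<\infty$, and define

$$w_h(\theta)=\nu_h(\theta)/\bar\nu(\theta),\qquad M(h)=m(h)\Big/\int m\pi,\qquad M_*=M(h_*).$$

The posterior of $h$ is $\mu(dh)=M(h)\pi(h)\,dh$, and the conditional density of $h$ given $\theta$ is $w_h(\theta)\pi(h)$. Write $p_h$ for the posterior density of $\theta$ given $h$, and $\bar p$ for its marginal posterior density. Then

$$w_h\,\bar p=M(h)\,p_h.\tag{2.1}$$

Let $X_1,X_2,\dots$ be a Markov chain with kernel $P$, where $X_i$ is $(h_i,\theta_i)$ or $\theta_i$, and the posterior is invariant. The FBEB estimate $\hat h_n$ is a measurable maximizer of

$$\widehat M_n(h)=\frac1n\sum_{i=1}^n w_h(\theta_i)$$

over a compact search region $\mathcal K\subset\mathcal H$. Doss and Linero take $\mathcal K=\mathcal H$.

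We call the chain an *alternating sampler* if it moves from $(h,\theta)$ by drawing $h'\sim\Psi_\theta(h,\cdot)$ and then $\theta'\sim\Phi_{h'}(\theta,\cdot)$. The two kernels are jointly measurable and leave the respective conditional posteriors invariant. If $h'$ is drawn exactly from its conditional, then $\{\theta_i\}$ is itself Markov, and we take $X_i=\theta_i$. If $\theta'$ is also drawn exactly, the chain is the Gibbs sampler.

For a kernel $\Phi$ with invariant distribution $p$, write $p\phi=\int\phi\,dp$ and define

$$\mathcal E_\Phi(\phi)=\tfrac12\iint\{\phi(x')-\phi(x)\}^2\,p(dx)\Phi(x,dx'),\qquad \beta_\Phi(n)=\int\sup_B|\Phi^n(x,B)-p(B)|\,p(dx).$$

For $r\in[2,\infty]$ with conjugate exponent $r'$, let $\tau_r(\Phi)$ be the smallest constant such that

$$\|\phi-p\phi\|_{L^{r'}(p)}^2\le\tau_r(\Phi)\,\mathcal E_\Phi(\phi)\qquad\text{for all bounded }\phi.$$

Thus $1/\tau_2(\Phi)$ is the spectral gap when $\Phi$ is reversible. Lemma S-2 shows that, for any $\Phi$,

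$$\tau_r(\Phi)\le 8\Big(\sum_{n\ge0}\beta_\Phi(n)^{1/2-1/r}\Big)^2,\qquad r>2.\tag{2.2}$$

If $\Phi$ is geometrically ergodic, then $\beta_\Phi(n)$ decays geometrically (Nummelin and Tuominen, 1982), so the sum is finite.

For $U\subset\mathcal H$ with $\mu(U)>0$, let $\omega_U(\theta)=\int_Uw_u(\theta)\pi(u)\,du$ be the conditional probability that $h\in U$. Let $q_U=\omega_U\bar p/\mu(U)$ be the posterior density of $\theta$ given $h\in U$. The following conditions are discussed after the theorems.

- **A1** The maximizer $h_*$ of $m$ over $\mathcal H$ is unique and interior to $\mathcal K$. The function $m$ is continuous on $\mathcal K$ and twice continuously differentiable near $h_*$, and $J=-\nabla^2\log m(h_*)$ is nonsingular.
- **A2** For each $\theta$, $w_h(\theta)$ is continuous on $\mathcal K$ and twice continuously differentiable on a fixed ball $\mathcal B$ around $h_*$. The function $\xi=\nabla_hw_h|_{h=h_*}$ has mean zero under $\bar p$. In probability, $\widehat M_n\to M$ uniformly on $\mathcal K$ and $\nabla^2\widehat M_n\to\nabla^2M$ uniformly on $\mathcal B$.
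- **A3** The chain is an alternating sampler. For some $\kappa<1$, every $\Psi_\theta$ has norm at most $\kappa$ on the square-integrable functions of $h$ with conditional mean zero.
- **A4** There are a set $U$ with $\mu(U)>0$ and an $r\in[2,\infty]$ such that
  - (a) $\eta:=\inf_{u,v\in U}\int\min(p_u,p_v)\,d\theta>0$;
  - (b) $\|\xi\|\le a\,\omega_U$ for some $a\in L^r(q_U)$;
  - (c) $\tau:=\sup_{u\in U}\tau_r(\Phi_u)<\infty$.
- **A5** $\nu_h(\theta)=\nu_\circ(\theta)\exp\{h^\top T(\theta)-A(h)\}$, with $\nu_\circ>0$, for $h$ in an open set $\mathcal O\supset\mathcal H$ on which $m$ is finite.

Under A5, the Kullback-Leibler divergence of $\nu_h$ from $\nu_u$ is $D(h,u)=A(u)-A(h)-(u-h)^\top\nabla A(h)$. We say that $(\rho,\gamma)\in(0,1]^2$ is *admissible at $h$* if there is a set $V=-V$ of Lebesgue measure $|V|\in(0,\infty)$, with $h+V\subset\mathcal H$, such that

$$D(h,u)\le\log2,\qquad \pi(u)\ge\rho/|V|,\qquad \tau_2(\Phi_u)\le1/\gamma\qquad\text{for all }u\in h+V.\tag{2.3}$$

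For the Gibbs sampler we may take $\gamma=1$, and then (2.3) does not involve the likelihood.

**Theorem 1** *Suppose that the chain is Harris ergodic and that A1 and A2 hold. Assume either*

*(i) the chain is geometrically ergodic and $\int\|\xi\|^{2+\epsilon}\bar p<\infty$ for some $\epsilon>0$; or*

*(ii) A3 and A4 hold.*

*Then there is a nonnegative definite matrix $\Sigma$ such that, for every initial distribution,*

$$n^{1/2}(\hat h_n-h_*)\xrightarrow{d}\mathcal N_k(0,\Sigma).\tag{2.4}$$

**Theorem 2** *Suppose that the chain is Harris ergodic and that A1, A3 and A5 hold.*

1. *If $\sum_n\beta_{\Phi_u}(n)^{1/2}<\infty$ for almost every $u$ in some neighborhood of $h_*$, then (2.4) holds. In particular, it holds if these $\Phi_u$ are geometrically ergodic.*
2. *If $h$ is drawn exactly and $(\rho,\gamma)$ is admissible at $h_*$, then (2.4) holds, and*

$$\Sigma\preceq\frac{8}{\gamma\rho M_*}\,J^{-1}\{\nabla^2A(h_*)-J\}J^{-1}.\tag{2.5}$$

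Case (i) of Theorem 1 is the limit theorem of Doss and Linero, with the moment condition written for $\nabla w_h$ instead of $\nabla\{\pi(h)w_h\}$. We include it because the same proof gives it. The new results are case (ii) and Theorem 2. We do not assert that $\Sigma$ is nonsingular, since $\xi$ can vanish identically.

The matrix $J^{-1}\{\nabla^2A(h_*)-J\}J^{-1}$ is the asymptotic variance that importance sampling would have with independent draws from the unknown $p_{h_*}$. For uniform $\pi$ we can take $\rho$ to be the prior probability of $h_*+V$, and then $\rho M_*\ge\mu(h_*+V)$. So the loss relative to this ideal is at most $8/\gamma$ divided by the fraction of time that the chain spends in $h_*+V$.

**Conditions A1–A5** An interior maximizer, as in A1, is implicit in a nondegenerate normal limit on a convex set. Condition A2 consists mainly of the laws of large numbers that C9 and C10 serve to supply, and it involves no rate. Given the stated smoothness, it holds for every Harris ergodic chain if $\sup_{\mathcal K}w_h$, $\|\xi\|$ and $\sup_{\mathcal B}\|\nabla^2w_h\|$ are $\bar p$-integrable.

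Condition A3 holds with $\kappa=0$ when $h$ is drawn exactly. This is the usual situation when Rao-Blackwellization is possible.

Part (a) of A4 holds if $U$ lies in a compact set on which $\nu_h(\theta)$ is positive and continuous in $h$, because $p_u\ge\ell\inf_{v\in U}\nu_v/m(h_*)$. Part (b) is the moment condition of case (i) for the prior $\pi$ truncated to $U$. Part (c) holds for the Gibbs sampler with $r=2$. Nothing is asked of $\Phi_u$ for $u\notin U$, beyond Harris ergodicity of the whole chain.

The estimate $\widehat M_n$ does not depend on how $h$ is parametrized, so A5 need only hold after a smooth change of coordinates. It covers normal means and variances, Bernoulli inclusion probabilities, and Dirichlet parameters.

### 2.2 Confidence Sets for Every Chain Length

Assume A5, and suppose that $h$ is drawn exactly. For each $h\in\mathcal K$ choose an admissible pair $(\rho(h),\gamma(h))$, and put

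$$\widehat W_n(h)=\frac{4}{\gamma(h)\rho(h)}\big\{\nabla^2\widehat M_n(h)+2\widehat M_n(h)\nabla^2A(h)\big\}.$$

This matrix is nonnegative definite. Fix a positive definite matrix $\Lambda$ and $\alpha\in(0,1)$. For a function $L$ specified below, let $\mathcal C_n$ be the set of $h\in\mathcal K$ for which

$$n\,\nabla\widehat M_n(h)^\top\{\Lambda+\widehat W_n(h)\}^{-1}\nabla\widehat M_n(h)\le\log\frac{\det\{\Lambda+\widehat W_n(h)\}}{\det\Lambda}+2\log\frac{L(h)}\alpha.\tag{2.6}$$

**Theorem 3** *Assume A5 and exact draws of $h$. Let $h_*\in\mathcal K$ be any maximizer of $m$ over $\mathcal H$ that is interior to $\mathcal H$. Then $\Pr(h_*\in\mathcal C_n)\ge1-\alpha$ for every $n\ge1$ in each of the following cases.*

1. *The initial distribution is arbitrary, $L(h)=11/\rho(h)$, and the last requirement in (2.3) holds in the stronger form $\Phi_u(\theta,\cdot)\ge\gamma p_u$ for all $\theta$. This includes the Gibbs sampler, with $\gamma=1$.*
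2. *$\theta_1\sim p_{h_0}$ for some $h_0\in\mathcal K$, and $L(h)=3e^{D(h,h_0)}/\rho(h_0)$.*

*Suppose in addition that the chain is Harris ergodic, A1 holds, $h_*$ is the only zero of $\nabla m$ in $\mathcal K$, and $\inf_{\mathcal K}\gamma\rho>0$. Then the diameter of $\mathcal C_n$ is $O_P(n^{-1/2})$.*

Coverage can hold without mixing because $\mathcal C_n$ retains the regions that the chain has not explored, where $\nabla\widehat M_n$ is nearly zero. Poor mixing therefore shows up as a large set. The set also retains every stationary point of $\widehat M_n$, so it does not choose among local modes. The constant $\rho$ can be exponentially small in $k$, and we make no claim of good behavior as $k$ grows.

### 2.3 Families of Posterior Expectations, and Batching

For a function $g$ of $\theta$, the FBEB estimate of $I(h)=\int g\,p_h$ is $\hat I_n(h)=\sum_ig(\theta_i)w_h(\theta_i)/\sum_iw_h(\theta_i)$. Doss and Linero prove a functional limit theorem for it under C7. Here too a local condition suffices.

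**Theorem 4** *Suppose that the chain is Harris ergodic, A3 and A5 hold, and $\mathcal K$ lies in the interior of $\mathcal H$. Suppose that $\Phi_u$ is geometrically ergodic for almost every $u$ in a neighborhood of $\mathcal K$, and that $g\in L^r(\bar p)$ for some $r>2$. Then, for every initial distribution, $n^{1/2}(\hat I_n-I)$ converges in distribution in $C(\mathcal K)$ to a mean-zero Gaussian process.*

**Batch-Based Confidence Sets** Let $(\hat\vartheta_n,\vartheta)$ stand for $(\hat h_n,h_*)$ with the Euclidean norm, or for $(\hat I_n,I)$ with the supremum norm. Split the run into $B_n$ batches of length $l_n=\lfloor n/B_n\rfloor$, and let $\hat\vartheta^{[b]}$ be the estimate from batch $b$. Let $\hat q_n$ be the empirical $(1-\alpha)$-quantile of the numbers $l_n^{1/2}\|\hat\vartheta^{[b]}-\hat\vartheta_n\|$.

**Corollary 1** *In the setting of Theorem 1, 2 or 4, suppose that the norm of the Gaussian limit has a continuous distribution function. If $B_n\to\infty$ and $l_n\to\infty$, then $\Pr(n^{1/2}\|\hat\vartheta_n-\vartheta\|\le\hat q_n)\to1-\alpha$.*

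The proof is the subsampling argument of Politis and Romano (1994). It uses only Harris ergodicity and the limit theorem, so it also establishes the validity of the bands in Remark 1 of Doss and Linero under their hypotheses.

### 2.4 Comparison with Other Results

**Rates for the Joint Chain** Qin et al. (2023), Ascolani et al. (2024) and Gao et al. (2026) compare Metropolis-within-Gibbs samplers with exact Gibbs samplers, through spectral gaps, conductance and weak Poincaré inequalities respectively. Such results can be used to verify C7, or to replace it by a subgeometric rate. A rate fast enough for the standard central limit theorems (Jones, 2004) gives asymptotic normality for all bounded functions. That conclusion is false in Section 3.1, so Theorem 2 cannot be reached in this way.

**Other Estimators** Papaspiliopoulos et al. (2026) estimate $m$ from separate samples on a grid of hyperparameters. They prove uniform consistency, and give variance bounds that can remain moderate when the associated Gibbs sampler has a small gap. Micaletto (2026) treats independent samples from finitely many distributions, and expresses the variance of estimated ratios of normalizing constants through effective resistances. Our results show that a similar robustness holds for the argmax computed from the single FBEB chain.

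**Finite-Sample Bounds** General concentration inequalities for Markov chains take as input a spectral gap or a mixing time (Paulin, 2015), or a mixing time specific to the function being averaged (Rabinovich et al., 2016). Theorem 3 requires no such quantity for the joint chain.

**Sources of the Techniques** The norm $\|\cdot\|_{-1}$ used in the proofs and the resolvent argument come from Kipnis and Varadhan (1986) and, for nonreversible processes, Sethuraman et al. (2000). It is classical that bounded mean-zero functions supported on a small set behave well for every Harris chain (Neveu, 1972). Lemma S-3 is an analogue for $U\times\Theta$, which need not be small, and it uses overlap in the manner of Madras and Randall (2002). Bounding Feynman-Kac operators by Dirichlet forms follows Wu (2000) and Guillin et al. (2009). The Gaussian mixture leading to (2.6) follows de la Peña et al. (2004) and Abbasi-Yadkori et al. (2011).

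What is specific to this paper is the localization of $\xi$, the use of the maximality of $h_*$ to eliminate the likelihood from the constants, and the treatment of an arbitrary starting point.

## 3 Illustrations

Both illustrations use the normal means model, in which $Y_j\mid\theta\sim\mathcal N(\theta_j,1)$ independently for $j=1,\dots,d$. The first shows that Theorem 2 applies where the usual limit theory fails. The second examines the bound (2.5).

### 3.1 Choosing the Prior Variance

Let $\theta_j\overset{\rm iid}\sim\mathcal N(0,\lambda)$, with $d\ge4$ and $\Theta=\mathbb R^d\setminus\{0\}$. Suppose that $\lambda_*=\|y\|^2/d-1>0$. Give $\lambda$ the uniform prior on $(0,\bar\lambda)$, where $\bar\lambda>\lambda_*$, and let $\mathcal K\subset(0,\bar\lambda)$ be a compact interval with $\lambda_*$ in its interior. Draw $\lambda$ exactly, and update $\theta$ by random walk Metropolis with a fixed centered spherical normal increment density $\varphi$.

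**Proposition 1** *The sequence $n^{1/2}(\hat\lambda_n-\lambda_*)$ is asymptotically normal. For every $\lambda\in(0,\bar\lambda)$, the sequence $n^{1/2}\{\widehat M_n(\lambda)-M(\lambda)\}$ is not bounded in probability.*

*Proof.* The kernel has the form $P(\theta,d\theta')=K(\theta,\theta')\,d\theta'+\{1-a(\theta)\}\delta_\theta(d\theta')$, with $K$ positive and continuous. The chain is therefore irreducible and aperiodic. It is Harris recurrent because from every point it eventually makes an absolutely continuous move. Conditions A1, A3 and A5 hold with $h=1/\lambda$. Each $\Phi_\lambda$ has a normal target and so is geometrically ergodic (Jarner and Hansen, 2000). The first claim follows from Theorem 2 and the delta method.

For the second claim, fix $\lambda$ and put $\zeta=w_\lambda-M(\lambda)$, which is bounded by (S-4). The acceptance probability of $\Phi_u$ at $\theta$ is at most $\|\varphi\|_\infty/p_u(\theta)$. Averaging over $u$ and using (2.1) gives $a(\theta)\le\|\varphi\|_\infty/\bar p(\theta)$.

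Integrating $\nu_u(\theta)$ over $\|\theta\|^2\le u\le2\|\theta\|^2$ shows that $\bar\nu(\theta)$ and $\bar p(\theta)$ are at least $c\|\theta\|^{2-d}$ near the origin. Hence $\zeta(\theta)\to-M(\lambda)$ and $a(\theta)\to0$ as $\theta\to0$. Since $d\ge4$, the function $a^{-2}$ is not Lebesgue integrable near the origin.

Let $C=\{1\le\|\theta\|\le2\}$, and let $Q$ be uniform on $C$. Split the chain using a minorization $P(\theta,\cdot)\ge\epsilon1_C(\theta)Q$. Let $Z$ be the sum of $\zeta$ over a tour started from $\theta_1\sim Q$. The density of $\theta_2$ is bounded below on $\{\|\theta\|<1\}$, as one sees by restricting the variance draw to $[\bar\lambda/2,\bar\lambda)$. Entering or holding in this set is not a regeneration. Given $\theta_2=\theta$ in this set, the holding time is geometric with parameter $a(\theta)$ and independent of the rest of the tour. Therefore

$$EZ^2\ge c\int_{\|\theta\|<1}\zeta(\theta)^2\,\frac{1-a(\theta)}{a(\theta)^2}\,d\theta=\infty.$$

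For a centered square-integrable function of a Harris ergodic chain with a one-step minorization, the $n^{1/2}$ central limit theorem holds if and only if the tour sum has a finite second moment (Bednorz et al., 2008). So it fails here. By the theorem of Chen (1999) quoted in Section S-1, boundedness in probability fails as well. ∎

In particular, this chain is not geometrically ergodic, and the pointwise limit theorem (2.5) of Doss and Linero is false for it.

### 3.2 Choosing the Prior Mean

Now let $\theta_j\overset{\rm iid}\sim\mathcal N(h,\lambda)$ with $\lambda$ known, let $h\sim\mathcal N(0,1)$, and use the Gibbs sampler. Suppose that $\sum_jy_j=0$. Then $h_*=0$, $J=d/(1+\lambda)$, and $\mu=\mathcal N(0,\sigma^2)$ with $\sigma^{-2}=1+J$, so that $M_*=1/\sigma$. The sequence $\{h_i\}$ is a Gaussian autoregression with coefficient $\psi=1-(1+J)/(1+d/\lambda)$. The spectral gap $1-\psi$ tends to zero with $\lambda$.

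In stationarity, $\pi(u)\pi(v)E\{w_u(\theta_1)w_v(\theta_j)\}$ is the bivariate normal density of $(h_1,h_{j+1})$. Dividing by $\pi(u)\pi(v)$ and differentiating at $u=v=0$ gives

$$E\{\xi(\theta_1)\xi(\theta_j)\}=M_*^2\sigma^{-2}c_j,\qquad c_j=\psi^j(1-\psi^{2j})^{-3/2}.$$

Thus $\Sigma=(J\sigma)^{-2}(c_1+2\sum_{j\ge2}c_j)$, while independent posterior draws would give $(J\sigma)^{-2}c_1$. As $\lambda\to0$, the ratios $c_j/c_1$ converge to $j^{-3/2}$ and are bounded by a constant times $j^{-3/2}$. So the variance inflation due to dependence tends to $1+2\sum_{j\ge2}j^{-3/2}\approx4.22$, although the gap vanishes.

In units of $\sigma J^{-2}(d/\lambda)^{3/2}$, the variance $\Sigma$ tends to about $1.49$. With the largest $V$ allowed by (2.3), the right side of (2.5) tends to about $8.52$. Hence (2.5) is sharp here to within a factor of 6. The usual spectral bound, which multiplies the variance for independent draws by $(1+\psi)/(1-\psi)$, is too large by a factor of order $1/\lambda$.

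## Supplement: Proofs

### S-1 Three Lemmas

Unmarked norms and inner products of scalar functions are those of $L^2$ of the invariant distribution. Write $\mathcal E=\mathcal E_P$, so that $\mathcal E(f)=\langle f,f-Pf\rangle$, and write $\mathcal E_u=\mathcal E_{\Phi_u}$. For $\zeta\in L^2$, let $\|\zeta\|_{-1}$ be the smallest $c$ such that $|\langle\zeta,f\rangle|\le c\,\mathcal E(f)^{1/2}$ for all bounded $f$, and hence for all $f\in L^2$. If it is finite, then $\zeta$ has mean zero.

We use the following theorem of Chen (1999); see also Jones (2004, Theorem 4 and Remark 6). *Let the chain be Harris ergodic, let $\zeta\in L^2$ have mean zero, and put $S_n=\sum_{i\le n}\zeta(X_i)$. If $n^{-1/2}S_n$ is bounded in probability, then for some $\sigma^2\ge0$ it converges in distribution to $\mathcal N(0,\sigma^2)$, for every initial distribution.*

**Lemma S-1** *Let the chain be Harris ergodic and let $c=\|\zeta\|_{-1}<\infty$. Then $ES_n^2\le20c^2n$ in stationarity, and $n^{-1/2}S_n\xrightarrow d\mathcal N(0,\sigma^2)$ with $\sigma^2\le2c^2$.*

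*Proof.* For $s\in(0,1)$ let $b=\sum_{j\ge0}s^jP^j\zeta$, so that $\zeta=b-sPb$. Then

$$(1-s)\|b\|^2+s\,\mathcal E(b)=\langle\zeta,b\rangle\le c\,\mathcal E(b)^{1/2}.$$

Hence $\mathcal E(b)\le c^2/s^2$ and $(1-s)\|b\|^2\le\langle\zeta,b\rangle\le c^2/s$. Write

$$S_n=(1-s)\sum_{i\le n}b(X_i)+s\{b(X_1)-b(X_{n+1})\}+s\sum_{i\le n}\{b(X_{i+1})-Pb(X_i)\}.$$

The last sum is a martingale whose increments have variance at most $2\mathcal E(b)$. With $s=n/(n+1)$ we get $(ES_n^2)^{1/2}\le3s\|b\|+c\sqrt{2n}\le(3+\sqrt2)c\sqrt n$. Chen's theorem now gives the normal limit.

For any $s$, summing autocovariances gives

$$(1-s)^2\sum_{n\ge1}s^{n-1}ES_n^2=2\langle\zeta,b\rangle-\|\zeta\|^2\le2c^2/s.$$

The left side is a weighted average of the numbers $ES_n^2/n$. Letting $s\uparrow1$ gives $\liminf ES_n^2/n\le2c^2$, and Fatou's lemma gives $\sigma^2\le2c^2$. ∎

**Lemma S-2** *Inequality (2.2) holds for every kernel $\Phi$ with invariant distribution $p$.*

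*Proof.* The operator $a\mapsto\Phi^na-pa$ has norm at most $1$ from $L^2$ to $L^2$, and at most $2\beta_\Phi(n)^{1/2}$ from $L^\infty$ to $L^2$. By the Riesz-Thorin theorem, its norm from $L^r$ to $L^2$ is at most $2\beta_\Phi(n)^{1/2-1/r}$.

Suppose that the sum in (2.2) is finite, and let $\|a\|_r\le1$. Then $b=\sum_{n\ge0}(\Phi^na-pa)$ satisfies $b-\Phi b=a-pa$ and $\|b\|_2\le2\sum_n\beta_\Phi(n)^{1/2-1/r}$. If $(X,X')$ is a stationary transition, then

$$\int a(\phi-p\phi)\,dp=E[\{b(X)-b(X')\}\phi(X)]=E[b(X')\{\phi(X')-\phi(X)\}]\le\|b\|_2\{2\mathcal E_\Phi(\phi)\}^{1/2}.$$

Take the supremum over $a$. ∎

**Lemma S-3** *Assume A3 and parts (a) and (c) of A4. Let $\zeta$ be a function of $\theta$ with mean zero such that $|\zeta|\le a\,\omega_U$, where $a\in L^r(q_U)$. Then $\zeta\in L^2$ and $\|\zeta\|_{-1}\le C\|a\|_{L^r(q_U)}$, where $C$ depends only on $\kappa$, $\eta$ and $\tau$.*

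*Proof.* Since $\omega_U\le1$, we have $\|\zeta\|^2\le\mu(U)\int a^2q_U<\infty$. Let $f$ be bounded and put $\phi(\theta)=E(f\mid\theta)$, so that $\langle\zeta,f\rangle=\langle\zeta,\phi\rangle$.

Consider a stationary transition $(h,\theta)\to(h',\theta)\to(h',\theta')$. The first and last states are independent given the middle one. Therefore

$$2\mathcal E(f)\ge E\,\mathrm{Var}\{f(h,\theta)\mid h',\theta\}\ge(1-\kappa^2)\|f-\phi\|^2,$$

where the second step applies A3 to the adjoint of $\Psi_\theta$. The seminorm $\mathcal E^{1/2}$ is at most $\sqrt2\,\|\cdot\|$, so

$$\mathcal E(\phi)^{1/2}\le\{1+2(1-\kappa^2)^{-1/2}\}\,\mathcal E(f)^{1/2}.\tag{S-1}$$

For any function $\phi$ of $\theta$ alone, conditioning on $h'$ gives

$$\mathcal E(\phi)=\int\mathcal E_u(\phi)\,\mu(du).\tag{S-2}$$

Let $\mu_U=\mu(\cdot\mid U)$ and $e(u)=\|\phi-p_u\phi\|_{L^{r'}(p_u)}$. By A4(c) and (S-2), $\int e^2\,d\mu_U\le\tau\mathcal E(\phi)/\mu(U)$. For $u,v\in U$,

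$$\eta\,|p_u\phi-p_v\phi|\le\int\min(p_u,p_v)\big(|\phi-p_u\phi|+|\phi-p_v\phi|\big)\,d\theta\le e(u)+e(v).$$

Since $q_U=\int p_v\,\mu_U(dv)$, it follows that $|p_u\phi-q_U\phi|\le\{e(u)+\int e\,d\mu_U\}/\eta$. Apply Minkowski's inequality under $\mu_U(du)p_u(\theta)\,d\theta$, and use $r'\le2$, to get

$$\|\phi-q_U\phi\|_{L^{r'}(q_U)}\le(1+2/\eta)\|e\|_{L^2(\mu_U)}.$$

Finally, because $\zeta$ has mean zero, Hölder's inequality gives

$$|\langle\zeta,\phi\rangle|\le\mu(U)\int a\,|\phi-q_U\phi|\,q_U\le(1+2/\eta)\,\|a\|_{L^r(q_U)}\{\tau\mathcal E(\phi)\}^{1/2}.$$

Combine this with (S-1). ∎

### S-2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For every $t\in\mathbb R^k$ we have $\|t^\top\xi\|_{-1}<\infty$. In case (ii) this is Lemma S-3. In case (i) it follows from Hölder's inequality and Lemma S-2, applied to $P$ with $r=2+\epsilon$. By Lemma S-1 and the Cramér-Wold device, $n^{1/2}\nabla\widehat M_n(h_*)\xrightarrow d\mathcal N_k(0,\Gamma)$ for some $\Gamma$.

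Uniform convergence and A1 give $\hat h_n\to h_*$ in probability. So, with probability tending to one,

$$0=\nabla\widehat M_n(h_*)+\Big\{\int_0^1\nabla^2\widehat M_n\big(h_*+x(\hat h_n-h_*)\big)\,dx\Big\}(\hat h_n-h_*).$$

By A2 the matrix in braces converges in probability to $\nabla^2M(h_*)=-M_*J$. This proves (2.4), with

$$\Sigma=M_*^{-2}J^{-1}\Gamma J^{-1},\qquad t^\top\Gamma t\le2\|t^\top\xi\|_{-1}^2.\tag{S-3}$$

∎

*Proof of Theorem 2, Part 1.* Fix $h\in\mathcal O$ and a small $\delta>0$, and write $Q_j=h+[-j\delta,j\delta]^k$. For $h'\in Q_1$ we have $\exp(h'^\top T+\delta\|T\|_1)\le\sum_v\exp(v^\top T)$, where $v$ runs over the vertices of $Q_2$. Each partial derivative $\partial w_{h'}$, of any order, is $w_{h'}$ times a polynomial in $T$ whose coefficients are bounded on $Q_1$. It is therefore dominated on $Q_1$ by a multiple of the integrable function $\sum_vw_v$.

It follows that $M$ is smooth and may be differentiated under the integral. The ergodic theorem, applied to suprema and infima over small balls, shows that $\widehat M_n$ and its derivatives converge uniformly on compact sets. Thus A2 holds.

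Now let $h$ be interior to $\mathcal H$, with $Q_3\subset\mathcal H$. Suppose that $U\subset Q_3$ meets each of the $2^k$ corner cubes $h+\prod_j\sigma_j[2\delta,3\delta]$, $\sigma\in\{-1,1\}^k$, in a set of positive measure. Given $\theta$, choose the corner whose signs agree with those of $T(\theta)$. For $u$ in that corner and $h'\in Q_1$, we have $(u-h')^\top T\ge\delta\|T\|_1$. Hence $\omega_U\ge c\,e^{\delta\|T\|_1}w_{h'}$, with $c>0$ independent of $\theta$ and $h'$. So for every partial derivative $\partial$, including that of order zero,

$$\sup_{h'\in Q_1}|\partial w_{h'}|\le C_\partial\,\omega_U.\tag{S-4}$$

Take $h=h_*$ and $U=\{u\in Q_3:\sum_n\beta_{\Phi_u}(n)^{1/2}\le R\}$. For small $\delta$ and large $R$, this set meets every corner cube in positive measure. Then A4 holds with $r=\infty$: part (a) by compactness of $Q_3$, part (b) by (S-4), and part (c) by (2.2). Theorem 1 applies. ∎

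The rest of Theorem 2, and Theorem 3, depend on four consequences of (2.3) at an interior maximizer $h_*$. Put

$$w=w_{h_*},\qquad s=T-\nabla A(h_*),\qquad \mathcal I=\nabla^2A(h_*),\qquad c=4/(\gamma\rho),$$

and let $E_*$ denote expectation under $p_*=p_{h_*}$. Then $\xi=ws$, and for $u=h_*+v$ we have $w_u=w\exp\{v^\top s-D(h_*,u)\}$.

First, differentiating $\log m$ at its maximum gives

$$E_*s=0,\qquad E_*ss^\top=\mathcal I-J\preceq\mathcal I.\tag{S-5}$$

Second, $M_*\ge1$ because $\int M\pi=1$. By (S-5) and Jensen's inequality,

$$M(u)=M_*\,E_*e^{v^\top s-D(h_*,u)}\ge e^{-D(h_*,u)}.\tag{S-6}$$

Third, since $V=-V$, the average of $e^{v^\top x}$ over $v\in V$ is at least $1$ for every $x$. Hence $1\ge\int_{h_*+V}w_u\pi(u)\,du\ge\rho w/2$. This step does not use maximality, so at any $h$ with an admissible pair,

$$w_h\le2/\rho(h).\tag{S-7}$$

Fourth, for $v\in V$, (2.1) and the inequality $M(u)\le M_*$ give

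$$\pi(u)M(u)\,p_u(\theta)p_u(\theta')\ge\frac{\rho M_*}{4|V|}\,p_*(\theta)p_*(\theta')\,e^{v^\top\{s(\theta)+s(\theta')\}}.$$

Integrate over $v\in V$, using symmetry again, and then integrate against $\frac12\{\phi(\theta)-\phi(\theta')\}^2$. The result is $\int_{h_*+V}\mathrm{Var}_{p_u}(\phi)\,\mu(du)\ge(\rho/4)M_*\mathrm{Var}_*(\phi)$. With (2.3) and (S-2), this gives

$$M_*\mathrm{Var}_*(\phi)\le c\,\mathcal E(\phi).\tag{S-8}$$

*Proof of Theorem 2, Part 2.* By (2.1), (S-5) and (S-8),

$$\langle t^\top\xi,\phi\rangle^2=M_*^2\,\mathrm{Cov}_*(t^\top s,\phi)^2\le cM_*\,t^\top(\mathcal I-J)t\;\mathcal E(\phi).$$

So $\|t^\top\xi\|_{-1}$ is finite. Since A2 holds, the proof of Theorem 1 applies, and (S-3) gives (2.5). ∎

### S-3 Proof of Theorem 3

We keep the notation above. Fix $t\in\mathbb R^k$, and put $z=t^\top s$ and

$$G=w\big\{z-\tfrac c2(z^2+t^\top\mathcal It)\big\}.$$

Maximizing over $z$ and using (S-7) gives $G\le w/(2c)\le1/4$. Let $F_n(\theta)=E\{\exp\sum_{i\le n}G(\theta_i)\mid\theta_1=\theta\}$, so that $F_0=1$ and $F_n=e^GPF_{n-1}$.

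*Step 1: a bound by the Dirichlet form.* Let $\phi$ be bounded and put $\bar\phi=E_*\phi$. By (S-5),

$$\begin{aligned}E_*(z\phi^2)&=E_*\{z(\phi+\bar\phi)(\phi-\bar\phi)\}\\&\le c^{-1}\mathrm{Var}_*(\phi)+\tfrac c4E_*\{z^2(\phi+\bar\phi)^2\}\\&\le c^{-1}\mathrm{Var}_*(\phi)+\tfrac c2E_*\{(z^2+t^\top\mathcal It)\phi^2\}.\end{aligned}$$

The last line uses $(\phi+\bar\phi)^2\le2\phi^2+2\bar\phi^2$ and $\bar\phi^2\le E_*\phi^2$. Multiplying by $M_*$, and using (2.1) and (S-8), we obtain $\int G\phi^2\bar p\le\mathcal E(\phi)$.

*Step 2: the stationary chain.* Let $R=e^{G/2}Pe^{G/2}$, which is a bounded operator on $L^2(\bar p)$. For bounded real $f$ and $\phi=e^{G/2}f$, Step 1 gives

$$\langle f,Rf\rangle=\|\phi\|^2-\mathcal E(\phi)\le\int(1-G)\phi^2\bar p\le\int e^{-G}\phi^2\bar p=\|f\|^2.$$

The operator $R$ preserves positivity, so $|\langle f,Rf\rangle|\le\langle|f|,R|f|\rangle\le\|f\|^2$ for all complex $f\in L^2$. Berger's power inequality (Pearcy, 1966) states that if a bounded operator on a complex Hilbert space satisfies $|\langle f,Rf\rangle|\le\|f\|^2$ for all $f$, then so do all its powers. Hence, for $n\ge1$,

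$$\int F_n\,\bar p=\langle e^{G/2},R^{n-1}e^{G/2}\rangle\le\int e^G\bar p\le e^{1/4}.\tag{S-9}$$

The final bound also holds for $n=0$.

*Step 3: the initial distribution.* We claim that

$$E\exp\sum_{i\le n}G(\theta_i)\le L(h_*).\tag{S-10}$$

In case 2, (2.1), (S-6) and (S-7) give $p_{h_0}\le2e^{D(h_*,h_0)}\bar p/\rho(h_0)$. The claim follows from (S-9), since $2e^{1/4}<3$.

In case 1, let $V_\theta=\{v\in V:v^\top s(\theta)\ge0\}$, so that $|V_\theta|\ge|V|/2$. Let $Q_\theta=|V_\theta|^{-1}\int_{V_\theta}p_{h_*+v}\,dv$. For $u\in h_*+V_\theta$ we have $w_u(\theta)\pi(u)\ge\rho w(\theta)/(2|V|)$. Therefore

$$P(\theta,\cdot)\ge\epsilon(\theta)Q_\theta,\qquad\text{where }\epsilon=w/c.$$

By (S-6), $\bar p\ge\{\rho/(2|V|)\}\int_Vp_{h_*+v}\,dv$, and so $Q_\theta\le(4/\rho)\bar p$. Thus (S-9) gives $Q_\theta F_{n-1}\le b$, where $b=4e^{1/4}/\rho$.

We have $F_0\le2b$. If $F_{n-1}\le2b$ everywhere, then, because $G\le\epsilon/2$,

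$$F_n\le e^G\{\epsilon b+(1-\epsilon)2b\}=2b\,e^G(1-\epsilon/2)\le2b.$$

By induction $F_n\le2b<11/\rho$ everywhere, which proves (S-10).

*Step 4: mixing over $t$.* Since $\nabla^2w_h=w(ss^\top-\mathcal I)$ at $h_*$,

$$\sum_{i\le n}G(\theta_i)=n\,t^\top\nabla\widehat M_n-\tfrac n2\,t^\top\widehat W_nt,$$

with everything evaluated at $h_*$. Integrating (S-10) over $t\sim\mathcal N_k(0,(n\Lambda)^{-1})$ gives

$$E\bigg[\Big\{\frac{\det\Lambda}{\det(\Lambda+\widehat W_n)}\Big\}^{1/2}\exp\Big\{\frac n2\nabla\widehat M_n^\top(\Lambda+\widehat W_n)^{-1}\nabla\widehat M_n\Big\}\bigg]\le L(h_*).$$

By Markov's inequality, (2.6) fails at $h_*$ with probability at most $\alpha$.

*Step 5: the diameter.* Under the additional assumptions, $\widehat M_n$ and its derivatives converge uniformly on $\mathcal K$, as shown in Section S-2. So $\widehat W_n$ is uniformly $O_P(1)$. Since $L$ is bounded, (2.6) gives $\sup_{\mathcal C_n}\|\nabla\widehat M_n\|=O_P(n^{-1/2})$. Because $h_*$ is the only zero of $\nabla M$ in $\mathcal K$, the set $\mathcal C_n$ lies in any given ball around $h_*$ with probability tending to one.

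On a small enough ball, $-\nabla^2\widehat M_n\succeq M_*J/2$ with probability tending to one. On that event, $\|h-h'\|\le C\|\nabla\widehat M_n(h)-\nabla\widehat M_n(h')\|$ for all $h,h'$ in the ball. The claim follows. ∎

### S-4 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Put $\zeta_h=w_h\{g-I(h)\}$ and $Z_n(h)=n^{-1/2}\sum_{i\le n}\zeta_h(\theta_i)$. Then $n^{1/2}(\hat I_n-I)=Z_n/\widehat M_n$, and $\widehat M_n\to M>0$ uniformly on $\mathcal K$. So it suffices to treat $Z_n$. Assume first that the chain is stationary.

Cover $\mathcal K$ by the interiors of finitely many small cubes $Q_1$, as in Section S-2. For each cube, take $U=\{u\in Q_3:\sum_n\beta_{\Phi_u}(n)^{1/2-1/r}\le R\}$ with $R$ large. Then (S-4) and parts (a) and (c) of A4 hold.

By (S-4), $I(h)=\int gw_h\bar p/M(h)$ has bounded derivatives of each order in the interior of $Q_1$, and $|\partial\zeta_h|\le C_\partial(1+|g|)\omega_U$ there. Differentiating $\int\zeta_h\bar p=0$ shows that each $\partial\zeta_h$ has mean zero. Also $g\in L^r(q_U)$, because $q_U\le\bar p/\mu(U)$.

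Lemmas S-3 and S-1 now give Gaussian limits for the finite-dimensional distributions of $Z_n$. They also bound $E\{\partial Z_n(h)\}^2$ uniformly in $n$ and $h$. Hence $Z_n$ is bounded in mean square in the Sobolev space $H^k$ of the cube. This space embeds compactly in $C(Q_1)$, so $Z_n$ is tight on each cube, and therefore in $C(\mathcal K)$.

Now take any initial distribution. Shifting the sum by a fixed number $j$ of steps does not affect the limit. By Harris ergodicity, the law of the shifted chain tends in total variation to the stationary law as $j\to\infty$. The limit is therefore the same. ∎

*Proof of Corollary 1.* Let $H$ be the distribution function of the norm of the limit. Let $H_n$ be the empirical distribution function of the numbers $l_n^{1/2}\|\hat\vartheta^{[b]}-\vartheta\|$. In stationarity, $EH_n(x)\to H(x)$. Nonadjacent batches are at least $l_n$ steps apart, so $\mathrm{Var}\,H_n(x)\le3/B_n+\beta_P(l_n)\to0$. Thus $H_n(x)\to H(x)$ in probability. The same holds for any initial distribution, since the joint law of the batches after the first approaches the stationary one in total variation.

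Replacing $\vartheta$ by $\hat\vartheta_n$ changes each number by at most $l_n^{1/2}\|\hat\vartheta_n-\vartheta\|=O_P(B_n^{-1/2})$. Because $H$ is continuous, the convergence persists. Given a small $\epsilon>0$, choose $q_\pm$ with $H(q_\pm)=1-\alpha\pm\epsilon$. Then $q_-\le\hat q_n\le q_+$ with probability tending to one, so every limit point of the coverage probability is within $\epsilon$ of $1-\alpha$. ∎
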